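# Ridge Regression with Fully Trained Two-Layer ReLU Networks Overfits Benignly in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** How an over-parametrized network can fit noisy labels and still predict well is understood mainly for models that do not learn features. We study the global minimizers of ridge regression with two-layer ReLU networks in which every parameter is trained, on $N$ Gaussian inputs in dimension $m$ with $m\ll N\ll m^2$. We prove that they converge to the target in $L^p$ for all $p<2$, even in the ridgeless limit, where the noise is interpolated exactly. The target may be any function of variation norm $o(\sqrt{N/m})$, or any fixed multi-index function with a finite eighth moment. We also determine the limiting training residual and parameter norm along the regularization path. For noise level $\tau$, memorization begins at ridge parameter $\kappa\tau\sqrt{m/N}$, where $\kappa=\sqrt2\,\Gamma(3/4)/\Gamma(1/4)$. Consistency fails at both ends of the window of sample sizes. The proof treats the ridgelet spectrum of the noise as a spherical spin glass.

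## 1 INTRODUCTION

Neural networks generalize although they can memorize random labels (Zhang et al., 2017). An explanation has to identify which of the many networks fitting the data is selected.

Sonoda, Ishikawa and Ikeda (2021) approached this question through the ridgelet transform. They showed that ridge regression with a two-layer network selects a ridgelet spectrum, and that the penalty discards the null components of the parameter distribution. Their theorem assumes that the hidden parameters become uniformly distributed. It concerns noiseless labels in a fixed dimension, with the sample size tending to infinity. Neither feature learning nor memorization of noise takes place in that limit.

Here we treat the problem in which both take place. The hidden parameters are free, the labels are noisy, the dimension grows with the sample size, and the ridge parameter may vanish. Norm-based generalization bounds give nothing in this setting: fitting the noise takes a norm of order $\sqrt{N/m}$, and at that norm the bounds are of order one.

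Our tool is the ridgelet transform of a vector of labels. We show that its supremum norm behaves like a multiple of the Euclidean norm, with an explicit constant. This forces the solution of the dual problem to be parallel to the noise. A leave-one-out inequality then turns that alignment into consistency.

The contributions are as follows.

- We prove an asymptotic Plancherel formula for the supremum norm of the empirical ridgelet transform (Theorem 2.5).
- We find the limiting residual and norm of the minimizers, and show that their mass concentrates on the peaks of the ridgelet spectrum of the noise (Theorem 3.3 and Corollary 3.4).
- We prove benign overfitting for general nonlinear targets, at sample sizes where a frozen hidden layer cannot learn even quadratics (Theorem 3.5).
- We show that consistency is lost when $N$ reaches a small multiple of $m^2$ (Theorem 3.7).

Section 2 develops the empirical ridgelet transform, and Section 3 contains the main results. Section 4 gives examples, Section 5 discusses earlier work, and Section 6 concludes. Appendix A lists the known results we use. Appendix B contains the remaining proofs.

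**Notations.** $P$ is the standard Gaussian measure on $\mathbb R^m$, and $X=(x_1,\dots,x_N)$ is an i.i.d. sample from $P$. We write $g(X)=(g(x_i))_i$. The unit sphere of $\mathbb R^{m+1}$ is $\mathbb S^m$. For $z=(a,b)$ we put $\sigma_z(x)=\max(a\cdot x-b,0)$.

For vectors in $\mathbb R^N$, the symbols $|r|$ and $r\cdot v$ are Euclidean, while
$$\|r\|_p=\Big(\frac1N\sum_i|r_i|^p\Big)^{1/p},\qquad \langle r,v\rangle=\frac{r\cdot v}{N}$$
are normalized. The vector $r_J$ keeps the entries indexed by $J$, and $r^M$ keeps the entries of modulus at most $M$. All other entries are set to zero. The $s$-th largest of the $|r_i|$ is $r_s^*$.

"Whp" means with probability tending to one. Positive constants $c,C$ may change from line to line and never depend on $m$ or $N$.

## 2 EMPIRICAL RIDGELET TRANSFORM IN HIGH DIMENSION

### 2.1 Integral Representation

**Definition 2.1 (Variation Norm).** For a finite signed measure $\gamma$ on $\mathbb S^m$ with total variation $\|\gamma\|$, let $S[\gamma]=\int\sigma_z\,d\gamma(z)$. Put $\|g\|_V=\inf\{\|\gamma\|:S[\gamma]=g\}$.

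A network of width $d$ and its squared parameter norm are
$$g_\theta=\sum_{j=1}^dc_j\sigma_{z_j},\qquad \|\theta\|^2=\sum_{j=1}^d(c_j^2+|z_j|^2).$$
Its parameter distribution is $\gamma_\theta=\sum_{z_j\ne0}c_j|z_j|\,\delta_{z_j/|z_j|}$. Thus $g_\theta=S[\gamma_\theta]$ and $\|\gamma_\theta\|\le\|\theta\|^2/2$.

### 2.2 Empirical Ridgelet Transform

**Definition 2.2.** For $r\in\mathbb R^N$, let
$$R_N[r](z)=\sum_{i=1}^Nr_i\sigma_z(x_i),\qquad h(r)=\max_{z\in\mathbb S^m}|R_N[r](z)|.$$

Since $R_N$ is adjoint to $\gamma\mapsto S[\gamma](X)$, we have
$$|r\cdot g(X)|\le h(r)\,\|g\|_V.\tag{1}$$

### 2.3 A Plancherel Formula for the Supremum Norm

**Assumption 2.3 (Scaling).** $N/m\to\infty$ and $N/m^2\to0$.

**Assumption 2.4 (Noise).** The variables $\xi_i$ are i.i.d. and independent of $X$. Their law is fixed, with mean zero, variance $\tau^2>0$ and a finite eighth moment. It gives positive mass to $(0,\delta)$ and to $(-\delta,0)$ for every $\delta>0$.

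Gaussian noise is an example. Let $\xi^\perp$ be the residual of the least squares fit of $\xi$ by affine functions of the inputs. Put
$$\kappa=\frac1{\sqrt{2\pi}}\int_0^1(1-q^2)^{-1/4}\,dq=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}\approx0.478 .$$

**Theorem 2.5.** Impose Assumptions 2.3 and 2.4.

1. Whp, $u_s^*\le C(N/s)^{5/6}\,h(u)/\sqrt{Nm}$ for all $u\in\mathbb R^N$ and all $s$.
2. For fixed $M,\varepsilon>0$, whp $h(u)/\sqrt{Nm}\ge\kappa\|u^M\|_2-\varepsilon$ for all $u\in\mathbb R^N$.
3. We have $\|\xi^\perp-\xi\|_2=o_{\mathbb P}(1)$ and $h(\xi^\perp)/\sqrt{Nm}\le\kappa\tau+o_{\mathbb P}(1)$.

Part 2 holds simultaneously for all vectors, including those chosen after seeing $X$. Part 3 says that a small correction of the noise attains this lower bound. The main results rest on the two constants being equal.

## 3 MAIN RESULTS

We observe $y_i=f(x_i)+\xi_i$, where $f$ may depend on $m$ and $N$.

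**Assumption 3.1 (Target).** $f=f_0+f_1$, with $\|f_0\|_V=o(\sqrt{N/m})$ and $\|f_1\|_{L^8(P)}\to0$.

**Main Claim (Theorems 3.3 and 3.5).** Let the ridge parameter be $t\kappa\tau\sqrt{m/N}$ with $t\ge0$. Every global minimizer $\hat g$ satisfies
$$\hat g(x_i)\approx f(x_i)+(1-t)_+\,\xi_i\ \text{ on the sample},\qquad \hat g(x)\approx f(x)\ \text{ at a new input}.$$

### 3.1 Square Loss Minimization

Fix any width $d\ge N+1$. For $\beta>0$, a *minimizer* $\hat\theta$ is a global minimizer of
$$\frac1N\sum_{i=1}^N\big(y_i-g_\theta(x_i)\big)^2+\beta\|\theta\|^2 .$$
For $\beta=0$, it is a minimizer of $\|\theta\|^2$ subject to $g_\theta(X)=y$. Write $\hat g=g_{\hat\theta}$, $\hat\gamma=\gamma_{\hat\theta}$ and $\lambda=N\beta$. The following duality is standard.

**Lemma 3.2.** Almost surely, minimizers exist and share the same fitted values. There is a *certificate* $r\in\mathbb R^N$ such that, for every minimizer,
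$$h(r)\le1,\qquad y-\hat g(X)=\lambda r,\qquad r\cdot\hat g(X)=\|\hat g\|_V=\|\hat\gamma\|=\tfrac12\|\hat\theta\|^2 .$$
The certificates form a compact convex set. Each maximizes $r\cdot y-\frac\lambda2|r|^2$ subject to $h(r)\le1$.

In Sections 3.2 and 3.3 we impose Assumptions 2.3, 2.4 and 3.1, and take
$$\beta=t_N\,\kappa\tau\sqrt{m/N},\qquad t_N\to t\in[0,\infty),\qquad T=\max(1,t).$$
Exact interpolation is the case $t_N=0$. All limits are in probability and uniform over minimizers and certificates.

### 3.2 Explicit Asymptotics of the Minimizers

**Theorem 3.3.** We have
$$\big\|y-\hat g(X)-\min(t,1)\,\xi\big\|_2\to0,\qquad \sqrt{\frac mN}\,\frac{\|\hat\theta\|^2}2\to(1-t)_+\frac\tau\kappa .$$
Moreover, the rescaled certificate $u=\kappa\tau\sqrt{Nm}\,r$ satisfies $\|u-\xi/T\|_{8/7}\to0$.

So the training error tends to $\min(t,1)^2\tau^2$, with a phase transition at $t=1$. The least variation norm of an interpolating network is asymptotically $2.092\ldots\times\tau\sqrt{N/m}$.

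**Corollary 3.4.** Let $t<1$ and $\varepsilon>0$. All but a vanishing fraction of the mass of $|\hat\gamma|$ lies on atoms $z$ with
$$\operatorname{sign}(\hat\gamma\{z\})\,R_N[\xi^\perp](z)\ge(1-\varepsilon)\,h(\xi^\perp).$$

### 3.3 Benign Overfitting

Almost all of the norm is thus spent on the noise. Predictions are nevertheless correct.

**Theorem 3.5.** For every $1\le p<2$, we have $\|\hat g-f\|_{L^p(P)}\to0$. If $|f|\le K$ for a constant $K$, then $\hat g$ clipped to $[-K,K]$ converges to $f$ in $L^2(P)$.

The link between the certificate and the test error is an exact inequality.

**Lemma 3.6.** Add an example $(x_{N+1},y_{N+1})$, and let $r'$ be a certificate for the enlarged problem with the same $\lambda$. Every minimizer $\hat g$ of the original problem satisfies
$$r'_{N+1}\big(y_{N+1}-\hat g(x_{N+1})\big)\ge0 .$$

*Proof.* Let $g'$ be a minimizer on the enlarged sample $X'$. Extend a certificate $r$ of the original problem by $r_{N+1}=0$. By (1) and Lemma 3.2,
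$$r'\cdot g'(X')=\|g'\|_V\ge r\cdot g'(X'),\qquad r\cdot\hat g(X')=\|\hat g\|_V\ge r'\cdot\hat g(X').$$
Adding these inequalities and substituting the residuals gives
$$0\le(r'-r)\cdot(g'-\hat g)(X')=r'_{N+1}\big(y_{N+1}-\hat g(x_{N+1})\big)-\lambda|r'-r|^2.\qquad∎$$

*Proof of Theorem 3.5.* Draw the additional example independently. Let $r'$ be the certificate of least Euclidean norm, and let $u'$ be its rescaling. This choice commutes with permutations of the examples. Theorem 3.3 for $N+1$ examples and exchangeability give
$$u'_{N+1}-\xi_{N+1}/T\to0\quad\text{in probability}.\tag{2}$$

Fix $\delta>0$, and choose $\delta'>0$ with $\mathbb P(\delta'<\xi_1<\delta)>0$. Let $E$ be the event that some minimizer of the original problem has $(\hat g-f)(x_{N+1})>\delta$. This event is independent of $\xi_{N+1}$.

If $E$ occurs and $\delta'<\xi_{N+1}<\delta$, then $y_{N+1}<\hat g(x_{N+1})$. Lemma 3.6 then gives $u'_{N+1}\le0$. Hence (2) implies
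$$\mathbb P(E)\,\mathbb P(\delta'<\xi_1<\delta)\le\mathbb P\big(|u'_{N+1}-\xi_{N+1}/T|\ge\delta'/T\big)\to0 .$$
Negative errors are handled in the same way. Thus $\sup_{\hat g}P(|\hat g-f|>\delta)\to0$ in probability, which proves the clipped statement.

By Theorem 3.3, whp the function $g=\hat g-f_0$ satisfies $\|g\|_V\le C\sqrt{N/m}$ and $\|g(X)\|_2\le C$. Lemma B.5 bounds its $L^{p'}(P)$ norm for any $p'\in(p,2)$. Hölder's inequality now gives convergence in $L^p(P)$. ∎

Suppose that $f=S[\gamma_f]$ with $\|\gamma_f\|$ bounded, for instance with $\gamma_f$ a ridgelet spectrum of $f$. For $t<1$, the difference $\hat\gamma-\gamma_f$ has diverging mass, yet $S[\hat\gamma-\gamma_f]\to0$. The minimizer stores the noise in a component that is asymptotically null.

### 3.4 The Ends of the Window

If $N=O(m)$ and the noise is Gaussian, the classical minimax bound for linear regression rules out consistency of any estimator over linear targets of bounded norm. At the other end, it is interpolation itself that fails.

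**Theorem 3.7.** Impose Assumption 2.4, and let $f=0$ and $\beta=0$. There is $\alpha_0>0$ with the following property. If $m\to\infty$ and $N/m^2\to\alpha\in(0,\alpha_0)$, then for some $c_\alpha>0$,
$$\liminf\ \mathbb P\Big(\inf_{\hat g}\|\hat g\|_{L^1(P)}\ge c_\alpha\Big)\ge\frac12 .$$

## 4 EXAMPLES

**Multi-index targets.** Let $f(x)=F(Ux)$, where $U$ has a fixed number $k$ of orthonormal rows and $F$ is a fixed function in the Gaussian space $L^8(\mathbb R^k)$. Finite ReLU networks are dense in this space. Choosing approximants whose norms grow slowly enough verifies Assumption 3.1. No smoothness of $F$ and no knowledge of $U$ are needed.

**Frozen hidden layers.** If the hidden parameter distribution is fixed, the ridge estimator lies in the span of $N$ functions that do not depend on the labels. The products of two distinct coordinates of $x$ form $\binom m2$ orthonormal targets. Their average squared $L^2$ distance to this span is at least $1-N/\binom m2$, which tends to one. Theorem 3.5 applies to each of these targets.

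## 5 RELATED WORKS

**Ridgelet Transform and Weight Decay.** Our starting point is Sonoda et al. (2021), who also ask what role the null space of $S$ plays. The reduction of weight decay to a convex problem, and its duality, are known (Neyshabur et al., 2015; Bach, 2017; Pilanci and Ergen, 2020). Ongie and Parhi (2026) give a general account of such representation costs. Bach (2017) obtains consistency when the norm is constrained to be small. Bubeck et al. (2020) determine the weight needed for memorization up to logarithmic factors. Theorem 3.3 gives its exact asymptotics in our window.

**Benign Overfitting.** The phenomenon is well understood for linear and kernel models (Bartlett et al., 2020; Ghorbani et al., 2021), including general norms with Gaussian features (Koehler et al., 2021). For trained hidden layers, the results we know concern classification of special distributions in dimension at least of the order of the sample size (Frei et al., 2022; Kornowski et al., 2023; Karhadkar et al., 2024). In dimension one, minimum norm ReLU interpolation is inconsistent (Joshi et al., 2024). Erba et al. (2025) derive sharp asymptotics for the quadratic activation, where the problem becomes matrix sensing. We are not aware of an earlier consistency theorem for minimum norm two-layer ReLU interpolation of noisy labels with $N\gg m$.

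**Spin Glasses and Convex Geometry.** Montanari and Urbani (2025) study the training dynamics of two-layer networks through a Gaussian surrogate and dynamical mean-field theory. We use the rigorous ground state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). Lemma B.3 adapts the disorder chaos argument of Chatterjee (2009) to a non-Gaussian field. The idea that many nearly orthogonal states improve concentration comes from Subag (2018), and Huang and Sellke (2023) apply it to lower deviations of the ground state. Theorem 2.5(2) is a one-sided Dvoretzky theorem in the spirit of Klartag and Vershynin (2007). Leave-one-out descriptions of dual variables appear in Hsu et al. (2021).

## 6 CONCLUSION

For $m\ll N\ll m^2$, ridge regression with a fully trained ReLU network learns the target and memorizes an explicit fraction of the noise. The memorization has a vanishing effect on predictions.

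The results concern exact global minimizers and Gaussian inputs. They give no convergence rate, and they do not show that gradient descent reaches these minimizers; see Chizat and Bach (2018) for conditional results on that question. The unclipped $L^2$ error and the range $N\gg m^2$ remain open.

## A CHEAT SHEET

We use standard concentration, symmetrization, contraction and VC bounds freely (Boucheron et al., 2013; Vershynin, 2018).

**(F1) Chaining.** Let $(Y_z)$ be a continuous process on a subset of $\mathbb S^m$ with $\|Y_z-Y_{z'}\|_{\psi_2}\le C|z-z'|$. For $0<\eta\le1$, put $\operatorname{osc}_\eta Y=\sup_{|z-z'|\le\eta}|Y_z-Y_{z'}|$. Then $\mathbb E(\operatorname{osc}_\eta Y)^2\le Cm\eta$. If also $\|Y_z\|_{\psi_2}\le C\eta$ for all $z$, then $\mathbb E\sup_zY_z^2\le Cm\eta$.

**(F2) Gaussian matrices.** If $|r|=1$ and $\|r\|_\infty\le m^{-1/2}$, then
$$\mathbb E\Big\|\sum_ir_i(x_ix_i^\top-I)\Big\|_{\rm op}\le C\sqrt m,\qquad \mathbb E\Big\|\sum_ir_i^2x_ix_i^\top\Big\|_{\rm op}\le C.$$

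**(F3) Correlated copies.** Let $X^s=sX+\sqrt{1-s^2}\,X'$, with $X'$ an independent copy of $X$. For square integrable $A$ with Hermite components $A_j$,
$$\mathbb E\,A(X)\cdot A(X^s)=\sum_js^j\,\mathbb E|A_j|^2.$$
For $A,A'$ in the Gaussian Sobolev space, $\frac d{ds}\mathbb E\,A(X)A'(X^s)=\mathbb E\,\nabla A(X)\cdot\nabla A'(X^s)$.

**(F4) Ground states** (Chen and Sen, 2017; Jagannath and Tobasco, 2017). Let $\zeta(q)=\sum_{p\ge2}c_p^2q^p$ be a polynomial. Let $G$ be the centered Gaussian field on $\mathbb S^{m-1}$ with covariance $\zeta(w\cdot w')$. Then
$$\frac{\mathbb E\max G}{\sqrt m}\to\mathsf{GS}(\zeta):=\inf_\varphi\frac12\int_0^1\Big(\zeta''\varphi+\frac1\varphi\Big)dq,$$
where $\varphi$ ranges over positive, continuous, nonincreasing, concave functions on $[0,1]$.

This extends to infinite series with $\zeta'(1)<\infty$. Indeed, let $\epsilon^2$ be the derivative at $1$ of a tail of the series. By Sudakov–Fernique comparison with a linear field, removing that tail changes the left side by at most $\epsilon$. Replacing $\varphi$ by $\min(\varphi,1/\epsilon)$ shows the same for the right side.

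**(F5) Uniform covers** (Rudelson and Vershynin, 2006, Theorem 4.4). There are absolute constants $c,C$ with the following property. Suppose a class of $[-1,1]$-valued functions on $n$ points has fat-shattering dimension at most $\nu\le n$ at level $c$. Then it has a uniform $1/8$-cover of log-cardinality at most $C\nu\log^2(e^2n/\nu)$.

## B PROOFS

### B.1 The Maximum of a Ridgelet Spectrum

For $D\in\{1,2\}$, let $\sigma_z^D$ be $\sigma_z$ minus its $L^2(P)$ projection onto polynomials of degree at most $D$. Writing $z=(\sqrt{1-b^2}\,w,b)$ with $|w|=1$, we have $\sigma_z^D(x)=\psi_b^D(w\cdot x)$. The profile $\psi_b^1$ is Lipschitz, and $\psi_b^2(s)=\psi_b^1(s)-c(b)(s^2-1)$ with $c(b)$ continuous. Also
$$\|\sigma_z^1\|_{\psi_2}\le C,\qquad\|\sigma_z^1-\sigma_{z'}^1\|_{\psi_2}\le C|z-z'|.$$
So (F1) applies to $\sum_ir_i\sigma^1_z(x_i)$ when $|r|=1$.

Define $\zeta_{b,D}$ by $\mathbb E\,\psi_b^D(w\cdot x)\psi_b^D(w'\cdot x)=\zeta_{b,D}(w\cdot w')$. Differentiating twice in the correlation gives a multiple of the bivariate Gaussian density at the kink. With $\upsilon=b^2/(1-b^2)$,
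$$\zeta_{b,1}''(q)=\frac{e^{-\upsilon/(1+q)}}{1+\upsilon}\cdot\frac1{2\pi\sqrt{1-q^2}},\qquad \zeta_{b,2}''(q)=\zeta_{b,1}''(q)-\zeta_{b,1}''(0).$$
Both vanish if $|b|=1$. On $[0,1)$ it follows that
$$\zeta''_{b,1}\le\zeta''_{0,1},\qquad \zeta''_{0,1}-\zeta''_{b,2}\ge\frac{\upsilon+e^{-\upsilon}}{2\pi(1+\upsilon)}\ge\frac1{4\pi}.$$

The function $\varphi_0=(\zeta_{0,1}'')^{-1/2}=\sqrt{2\pi}(1-q^2)^{1/4}$ is concave and nonincreasing. It minimizes the integrand of (F4) for $\zeta_{0,1}$ pointwise. Testing with $\varphi_0+\epsilon$ and letting $\epsilon\to0$ gives
$$\mathsf{GS}(\zeta_{0,1})=\kappa,\qquad\mathsf{GS}(\zeta_{b,D})\le\kappa_D,\tag{3}$$
where $\kappa_1=\kappa$ and $\kappa_2=\kappa-\frac1{8\pi}\int_0^1\varphi_0<\kappa$.

Call a nonzero vector $r$, of any length, *$\delta$-spread* if $\|r\|_\infty\le\delta|r|/\sqrt m$.

**Lemma B.1.** Fix $b$, $D$ and $\varepsilon>0$. There is $\delta>0$ such that, for large $m$ and every deterministic $\delta$-spread unit vector $r$, the field $H(w)=\sum_ir_i\psi_b^D(w\cdot x_i)$ satisfies
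$$\big|m^{-1/2}\,\mathbb E\max H-\mathsf{GS}(\zeta_{b,D})\big|\le\varepsilon,\qquad\operatorname{Var}(\max H)\le C.$$

*Proof.* Compare $H$ with $G=\sum_ir_iG_i$, where the $G_i$ are independent Gaussian fields with covariance $\zeta_{b,D}$. By (F1) and (F2), restricting either field to an $\eta$-net of size at most $(3/\eta)^m$ changes its expected maximum by at most $C\sqrt{m\eta}$. Replacing the maximum on the net by $(B\sqrt m)^{-1}\log\sum_we^{B\sqrt mH(w)}$ changes it by at most $\sqrt m\log(3/\eta)/B$.

Now exchange the summands one at a time, following Lindeberg. At step $i$ we compare $\mathbb E\log\pi(e^{sY})$ for $Y=\psi_b^D(w\cdot x_i)$ and for $Y=G_i$. Here $s=B\sqrt m\,r_i$, and $\pi$ is a probability measure on the net independent of $Y$.

The expected Taylor terms in $s$ agree up to order two. By Jensen's inequality, the third derivative is at most $8\pi(|Y|^3e^{sY})\,\pi(e^{-sY})$ in modulus. Each $Y(w)$ is subexponential, so Cauchy–Schwarz bounds the expectation of this by $C$ when $B\delta$ is small. The total error is at most $CB^2m\sum_i|r_i|^3\le CB^2\delta\sqrt m$.

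Choose $\eta$, then $B$, then $\delta$, and apply (F4). The variance bound follows from the Gaussian Poincaré inequality and (F2), since $|(\psi_b^D)'(s)|\le C(1+|s|)$. ∎

**Lemma B.2.** Suppose either $D=1$ and Assumption 2.3 holds, or $D=2$ and $N\asymp m^2\to\infty$. Then
$$\max_z\Big|\sum_i\xi_i\sigma_z^D(x_i)\Big|\le(\kappa_D\tau+o_{\mathbb P}(1))\sqrt{Nm}.$$

*Proof.* Condition on $\xi$, and suppose first that it is $o(1)$-spread. Lemma B.1 and (3), applied to $\pm\xi/|\xi|$, give the bound for $b$ in any fixed finite grid. By (F1) and (F2), the expected error from using the grid is an arbitrarily small multiple of $\sqrt m|\xi|$ once the grid is fine.

For $D=2$, the vector $\xi$ is indeed spread, because $\|\xi\|_\infty/|\xi|=O_{\mathbb P}(N^{-3/8})$. For $D=1$, apply the argument to $\xi^M$. By (F1), the remainder contributes at most $C\sqrt m\,|\xi-\xi^M|$ in conditional expectation. Let $M\to\infty$. ∎

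### B.2 Theorem 2.5(3)

Let $\tilde X$ be the matrix with rows $(x_i,-1)$, and let $\Pi$ be the projection onto its column space. Then $\xi^\perp=\xi-\Pi\xi$ and $\mathbb E|\Pi\xi|^2\le(m+1)\tau^2$. This gives the first claim. Next,
$$R_N[\xi^\perp](z)=\xi\cdot\sigma_z^1(X)-\Pi\xi\cdot\Pi\sigma_z^1(X).$$
By Lemma B.2 it suffices to show that $\max_z|\Pi\sigma_z^1(X)|=o_{\mathbb P}(\sqrt N)$.

Whp the singular values of $\tilde X$ lie in $[\sqrt N/2,2\sqrt N]$. On that event, the function $(v,z)\mapsto\langle\tilde Xv,\sigma_z^1(X)\rangle$ is $C$-Lipschitz on $\mathbb S^m\times\mathbb S^m$. At each point it is an average of i.i.d. centered subexponential variables. Since $N/m\to\infty$, Bernstein's inequality on an $\eta$-net bounds it uniformly by $C\eta$ whp, for every fixed $\eta$. Hence $\max_z|\tilde X^\top\sigma_z^1(X)|=o_{\mathbb P}(N)$, as required. ∎

### B.3 Test Functions with a Small Lipschitz Constant

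Put $\rho=m/N+N^{-1/4}$. Assumption 2.3 gives
$$\rho\ge m/N,\qquad\rho\sqrt m\to\infty,\qquad\rho\sqrt{N/m}\to0.\tag{4}$$
Let $\mathcal G$ consist of the $\rho$-Lipschitz functions $g$ with $\|g\|_V\le1$ that have mean zero on every sphere centered at the origin. This class is symmetric and rotation invariant. Define the seminorms
$$F(r)=\sup_{g\in\mathcal G}r\cdot g(X),\qquad\ell(r)=\mathbb EF(r).$$
By (1), $F\le h$.

**Lemma B.3.** For every $\varepsilon>0$ there is $\delta>0$ such that, for large $m$, every $\delta$-spread $r$ satisfies $\ell(r)\ge(\kappa-\varepsilon)\sqrt m\,|r|$.

*Proof.* Take $|r|=1$. Let $\psi(s)=\psi_0^1(s)=\frac12(|s|-\sqrt{2/\pi})$ and $H_X(w)=\sum_ir_i\psi(w\cdot x_i)$. We construct a measure that nearly maximizes $H_X$ and whose second moment matrix is $O(1/m)$. The constants are chosen in the order $\eta,B,s_1,\chi,\delta$.

*Step 1: a measure of high energy.* For $B\ge1$, let $\pi_X$ be the probability measure on $\mathbb S^{m-1}$ with density proportional to $e^{B\sqrt mH_X}$. A cap of radius $\eta$ has uniform measure at least $(\eta/3)^m$. Therefore
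$$\pi_X(H_X)\ge\frac1{B\sqrt m}\log\int e^{B\sqrt mH_X}dw\ge\max H_X-\operatorname{osc}_\eta H_X-\frac{\sqrt m\log(3/\eta)}B.$$
For $s_1\in(1/2,1)$, put $\mu=\mathbb E[\pi_{X^{s_1}}\mid X]$. By (F1), $\mathbb E\max|H_X-H_{X^{s_1}}|\le C\sqrt m(1-s_1)^{1/4}$. Take $\eta$ small, $B$ large and $s_1$ close to one. Lemma B.1 and (3) give
$$\mathbb E\,\mu(H_X)\ge(\kappa-\varepsilon/2)\sqrt m.\tag{5}$$

*Step 2: overlaps at small correlation.* Given $X$ and $X^s$, draw $w_1,w_2\sim\pi_X$ and $w_1',w_2'\sim\pi_{X^s}$ independently. Write $\mathbb E_s$ for the total expectation. The four overlaps $q_{jl}=w_j\cdot w_l'$ have the same law. Put $q=q_{11}$ and
$$Q_{jl}=q_{jl}\sum_ir_i^2\,\psi'(w_j\cdot x_i)\,\psi'(w_l'\cdot x_i^s).$$
Applying (F3) to the Gibbs densities gives, for bounded $\Phi$,
$$\frac d{ds}\mathbb E_s\Phi(q)=B^2m\,\mathbb E_s\big[\Phi(q)(Q_{11}-Q_{12}-Q_{21}+Q_{22})\big].$$

For fixed directions $w,w'$, the sum in $Q_{jl}$ has mean $\frac1{2\pi}\arcsin(s\,w\cdot w')$, which is at most $|w\cdot w'|/4$ in modulus. Products of two halfspace signs form a class of VC dimension $O(m)$. So the maximal deviation of the sum from its mean has expectation at most $C(m\sum_ir_i^4)^{1/2}\le C\delta$. By the bounded differences inequality, this deviation is at most $C\delta$ outside an event of probability $e^{-m}$. Thus $|Q_{jl}|\le q_{jl}^2/4+C\delta$ outside that event, and $|Q_{jl}|\le1/4$ always.

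For identically distributed $Y,Y'\ge0$ and increasing $\phi$, rearrangement gives $\mathbb E\phi(Y)Y'\le\mathbb E\phi(Y)Y$. Hence, for $0\le\nu\le1/4$,
$$\partial_s\mathbb E_se^{\nu mq^2}\le B^2m\,\mathbb E_s\big[(q^2+C\delta)e^{\nu mq^2}\big]+B^2me^{-3m/4}.$$
Along $\nu=1/4-B^2s$, the term containing $q^2$ is cancelled by the derivative in $\nu$. At $s=0$ the directions are independent and uniform, so $\mathbb E_0e^{mq^2/4}\le\sqrt2$. Grönwall's inequality up to $s_0=1/(8B^2)$ yields
$$\mathbb E_{s_0}e^{mq^2/8}\le2e^{C\delta m}.$$
Let $k=\lceil\chi m\rceil$, and take $\delta$ so small that $k\ge C\delta m+1$ for large $m$. The inequality $x^k\le(k/e)^ke^x$ gives $\mathbb E_{s_0}q^{2k}\le(8k/m)^k$.

*Step 3: overlaps at large correlation.* Apply (F3) to the tensor $\int w^{\otimes2k}d\pi_X$. It shows that $\Lambda(s)=\mathbb E_sq^{2k}$ is a power series with nonnegative coefficients. Also $\Lambda(1)\le1$. Write $s_1^2=s_0^\vartheta$, with $\vartheta\in(0,1)$. Hölder's inequality gives $\Lambda(s_1^2)\le\Lambda(s_0)^\vartheta$.

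The Euclidean norm $\Theta=|\int w^{\otimes2k}d\mu|$ satisfies $\mathbb E\Theta^2=\Lambda(s_1^2)$. Consequently
$$\mathbb E\,\Theta^{1/k}\le(8k/m)^{\vartheta/2}.\tag{6}$$
Since $\vartheta$ does not depend on $\chi$, this bound can be made arbitrarily small.

*Step 4: removing the leading directions.* Let $U$ be the span of the top $k$ eigenvectors of $\int ww^\top d\mu$, and let $\Pi_U$ be the projection onto it. The remaining eigenvalues are at most $1/k$.

Every unit vector $v$ satisfies $\int(v\cdot w)^{2k}d\mu\le\Theta$. A $1/2$-net of the unit sphere of $U$, of size at most $5^k$, gives $\int|\Pi_Uw|^{2k}d\mu\le20^k\Theta$. Hence
$$\mu(|\Pi_Uw|>\eta)\le20\,\Theta^{1/k}/\eta^2.$$

Define $\mu^+$ by modifying $w\sim\mu$. If $|\Pi_Uw|\le\eta$, replace $w$ by its normalized projection onto $U^\perp$, which moves it by at most $2\eta$. Otherwise replace it by a uniform direction. For $\eta\le1/2$, we get $\int ww^\top d\mu^+\preceq(3/k)I$. By (F1) and Cauchy–Schwarz,
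$$\mathbb E\,|\mu^+(H_X)-\mu(H_X)|\le C\sqrt m\Big(\sqrt\eta+\eta^{-1}(\mathbb E\Theta^{1/k})^{1/2}\Big).$$
By (5) and (6), $\mathbb E\mu^+(H_X)\ge(\kappa-\varepsilon)\sqrt m$ when $\eta$, and later $\chi$, are small enough.

Construct $\mu^-$ in the same way from $-r$, and set
$$g(x)=\frac14\int|w\cdot x|\,d(\mu^+-\mu^-)(w).$$
This function has zero spherical means, variation norm at most one, and Lipschitz constant at most $k^{-1/2}$. By (4), $g\in\mathcal G$ for large $m$. Finally, $r\cdot g(X)=\frac12\big(\mu^+(H_X)+\mu^-(-H_X)\big)$. Taking expectations completes the proof. ∎

### B.4 Theorem 2.5(1) and (2)

**Lemma B.4.** Fix $\varepsilon\in(0,1/4]$. Whp the following holds for all $1\le s\le N$, all $r$ with at most $s$ nonzero entries, and all index sets $J$:
$$F(r)\ge\Big(1-\frac{\varepsilon s}N\Big)\max\{F(r_{J^c}),\ell(r_J)\}-C_\varepsilon\,\rho\,|r_J|\sqrt{s\log(eN/s)}.$$

*Proof.* Fix sets $J\subset I$ with $|I|=s$, and consider vectors supported in $I$. Condition on the inputs indexed by $I\setminus J$. Let $\bar F(r)$ be the conditional expectation of $F(r)$.

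Functions in $\mathcal G$ have mean zero, so Jensen's inequality gives $\bar F(r)\ge F(r_{J^c})$. Rotating all the conditioned inputs by a common rotation leaves $\bar F(r)$ unchanged. Averaging over this rotation and using the zero spherical means gives $\bar F(r)\ge\ell(r_J)$, again by Jensen.

Let $\eta=\varepsilon s/(5N)$ and $L=C_\varepsilon\sqrt{s\log(eN/s)}$. Consider the seminorm
$$\mathsf n(r)=\bar F(r)+\eta^{-1}L\rho|r_J|.$$
The seminorm $F$ vanishes on its kernel. Modulo this kernel, its unit sphere has an $\eta$-net of size at most $(3/\eta)^s$.

As a function of the inputs indexed by $J$, the quantity $F(r)$ is $\rho|r_J|$-Lipschitz. Gaussian concentration gives $|F-\bar F|\le\eta$ on the net, except with probability $2(3/\eta)^se^{-L^2/2}$. On the good event, the triangle inequality gives first $F\le3\mathsf n$ and then $|F-\bar F|\le5\eta\,\mathsf n$ everywhere. This is the claimed inequality.

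There are at most $(2eN/s)^s$ pairs $(I,J)$. For $C_\varepsilon$ large, the total failure probability is at most $\sum_{s=1}^N(s/eN)^s$, which tends to zero. ∎

*Proof of part 2.* Lemma B.3 implies
$$\ell(r)\ge(\kappa-\varepsilon)\sqrt m|r|-\kappa m\|r\|_\infty/\delta$$
for every $r$, because the right side is nonpositive when $r$ is not $\delta$-spread. Apply Lemma B.4 with $s=N$ and $J=\{i:|u_i|\le M\}$. We obtain
$$\frac{h(u)}{\sqrt{Nm}}\ge(1-\varepsilon)(\kappa-\varepsilon)\|u^M\|_2-C_\varepsilon M\Big(\sqrt{m/N}+\rho\sqrt{N/m}\Big).$$
The last term vanishes by Assumption 2.3 and (4). Since $\|u^M\|_2\le M$ and $\varepsilon$ is arbitrary, the claim follows. ∎

*Proof of part 1.* Let $\Psi(s)$ be the average of $\ell$ over all sign vectors on $s$ given coordinates. It is nondecreasing and subadditive. Symmetrization and contraction give
$$\ell(u_J)\ge\tfrac12\Psi(|J|)\min_{i\in J}|u_i|.\tag{7}$$

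By Lemma B.3, there is a fixed integer $K$ such that $\Psi(s)\ge c\sqrt{sm}$ for $s\ge Km$. Subadditivity gives $\Psi(s)\ge cs$ for $s\le Km$. The linear functions $v\cdot x$ with $|v|\le\rho$ belong to $\mathcal G$, so also $\Psi(s)\ge c\rho\sqrt{sm}$.

For $s\le Km$, take the geometric mean of the last two bounds with weights $2/3$ and $1/3$, and use $\rho\ge m/N$. For $s\ge Km$, use the first bound. In both cases,
$$\Psi(s)\ge c\sqrt{Nm}\,(s/N)^{5/6}.\tag{8}$$

Given $u$, put $A=\max_su_s^*(s/N)^{5/6}$. Let $s_j=\lfloor2^{-j}N\rfloor$. For $s_j\ge1$, let $J_j$ index the entries with ranks in $(s_{j+1},s_j]$. Then $|J_j|\ge s_j/2$, and
$$u_{s_j}^*\le|u_i|\le A(2N/s_j)^{5/6}\qquad(i\in J_j).$$

Apply Lemma B.4, with $\varepsilon=1/4$, successively to the vectors formed by the largest $s_j$ entries of $u$, taking $J=J_j$. The product of the leading factors is at least $1/2$. The errors sum to at most
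$$C\rho AN\sum_j(s_j/N)^{1/6}\sqrt{\log(eN/s_j)}\le C\rho AN.$$
Hence $\ell(u_{J_j})\le2h(u)+C\rho AN$ for every $j$.

Every rank $s$ satisfies $s_j\le s\le2s_j$ for some $j$. So (7) and (8) give $A\sqrt{Nm}\le Ch(u)+C\rho AN$. By (4), the last term can be absorbed into the left side. ∎

### B.5 Lemma 3.2, Theorem 3.3 and Corollary 3.4

*Proof of Lemma 3.2.* The inputs are distinct almost surely. Any labels can then be interpolated, so $h$ is a norm. The unit ball of its dual norm $h^*$ is the convex hull of the compact set $\{\pm\sigma_z(X):z\in\mathbb S^m\}$.

By Carathéodory's theorem, every $v$ equals $S[\gamma](X)$ for some $\gamma$ with at most $N+1$ atoms and $\|\gamma\|=h^*(v)$. Balancing $|c_j|=|z_j|$ shows that the least value of $\|\theta\|^2/2$ subject to $g_\theta(X)=v$ is $h^*(v)$.

For $\beta>0$, the fitted vector $v$ is therefore the unique minimizer of $\frac12|y-v|^2+\lambda h^*(v)$. For $\beta=0$ it is $y$. In both cases the certificates are the vectors $r\in\partial h^*(v)$ with $y-v=\lambda r$, and such vectors exist. The stated equalities follow from
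$$h^*(v)\le\|\hat g\|_V\le\|\hat\gamma\|\le\tfrac12\|\hat\theta\|^2=h^*(v).$$
Finally, $(r'-r)\cdot(y-\lambda r)\le0$ whenever $h(r')\le1$. This proves the maximizing property. ∎

*Proof of Theorem 3.3.* Call $u$ *feasible* if $h(u)\le\kappa\tau\sqrt{Nm}$. The rescaled certificate maximizes
$$\mathcal D(u)=\langle u,y\rangle-\tfrac{t_N}2\|u\|_2^2$$
over feasible vectors, and it satisfies $y-\hat g(X)=t_Nu$.

We have $\frac56\cdot\frac87<1$. So Theorem 2.5(1) shows that whp all feasible vectors satisfy
$$\|u\|_{8/7}\le C,\qquad\|u-u^M\|_{8/7}\le\epsilon_M,$$
where $\epsilon_M\to0$ as $M\to\infty$. By (1), Hölder's inequality and Assumption 3.1, uniformly over feasible $u$,
$$\langle u,y\rangle=\langle u,\xi\rangle+o_{\mathbb P}(1)\le\langle u^M,\xi\rangle+C\epsilon_M+o_{\mathbb P}(1).\tag{9}$$

Theorem 2.5(2) gives $\|u^M\|_2\le\tau+o_{\mathbb P}(1)$. Completing the square yields
$$\mathcal D(u)\le\mathcal D_*-\frac T2\Big\|u^M-\frac\xi T\Big\|_2^2-\frac{t_N}2\|u-u^M\|_2^2+C\epsilon_M+o_{\mathbb P}(1),$$
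where
$$\mathcal D_*=\frac{\tau^2}{2T}+\frac{(T-t)\tau^2}2=\frac{\tau^2}T-\frac{t\tau^2}{2T^2}.$$
The two expressions agree because $T=1$ or $T=t$.

By Theorem 2.5(3), some vector $(1-o_{\mathbb P}(1))\,\xi^\perp/T$ is feasible. By (9), its value is $\mathcal D_*+o_{\mathbb P}(1)$. Compare it with the maximizer, and let $N\to\infty$ and then $M\to\infty$. We get
$$\|u-\xi/T\|_{8/7}\to0,\qquad t_N\|u-\xi/T\|_2^2\to0.$$
The second limit gives the claim about the residual. Lemma 3.2 and (9) then give
$$\sqrt{\frac mN}\,\frac{\|\hat\theta\|^2}2=\frac{\langle u,y\rangle-t_N\|u\|_2^2}{\kappa\tau}\to\frac\tau\kappa\Big(\frac1T-\frac t{T^2}\Big)=(1-t)_+\frac\tau\kappa.\qquad∎$$

*Proof of Corollary 3.4.* By (9) and Theorem 3.3,
$$\int R_N[\xi^\perp]\,d\hat\gamma=\xi^\perp\cdot\hat g(X)=(1-t+o_{\mathbb P}(1))N\tau^2.$$
By Theorems 2.5(3) and 3.3, this is at least $(1-o_{\mathbb P}(1))\,h(\xi^\perp)\|\hat\gamma\|$. Since $|R_N[\xi^\perp]|\le h(\xi^\perp)$, Markov's inequality proves the claim. ∎

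### B.6 Uniform Integrability

**Lemma B.5.** Fix $K$ and $p<2$, and let $m\to\infty$ with $m\le N\le m^3$. Whp every $g$ with $\|g\|_V\le K\sqrt{N/m}$ and $\|g(X)\|_2\le K$ satisfies $\|g\|_{L^p(P)}\le C$.

*Proof.* We have $|g(x)|\le\|g\|_V\sqrt{1+|x|^2}$. So the complement of the ball $\mathbb B=\{|x|\le2\sqrt m\}$ contributes $o(1)$ to the $L^2$ norm, and $|g|\le C\sqrt N$ on $\mathbb B$.

Fix a power of two $M$ with $2\le M\le C\sqrt N$. Consider the functions $\bar g=1_{\mathbb B}\operatorname{clip}_{[-1,1]}(g/M)$, where $\|g\|_V\le K\sqrt{N/m}$. By contraction, their expected maximal Rademacher sum on any $\nu$ points is at most $C\sqrt{N\nu}/M$. So their fat-shattering dimension at a fixed level is at most $CN/M^2$. By (F5), on any $2N$ points they have a uniform $1/8$-cover of log-cardinality at most $CN(\log M)^2/M^2$.

Put $p_M=C'(\log M)^2/M^2$, with $C'$ large. Suppose some $g$ as in the statement has $P(|\bar g|=1)\ge p_M$. With probability at least $1/2$, an independent second sample of size $N$ contains at least $Np_M/2$ points with $|\bar g|=1$. The first sample contains at most $4K^2N/M^2\le Np_M/4$ points with $|\bar g|>1/2$.

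Hence some element of the cover exceeds $3/4$ in modulus on at least $Np_M/2$ points of the second sample, and on at most $Np_M/4$ points of the first. Swap the paired points of the two samples independently at random. For a fixed element of the cover, Hoeffding's inequality bounds the probability of this imbalance by $e^{-Np_M/36}$. For $C'$ large, the supposed event therefore has probability at most $2e^{-Np_M/72}$.

Since $Np_M\ge c(\log N)^2$, a union bound over $M$ shows that whp
$$P\big(\mathbb B\cap\{|g|\ge M\}\big)\le p_M$$
for all these $M$ and $g$. The sum of $M^pp_M$ over powers of two converges, which proves the lemma. ∎

### B.7 Theorem 3.7

Choose $\varepsilon>0$ with $(1+\varepsilon)\kappa_2<\kappa$. There is $\alpha_0>0$ such that, whenever $m/\alpha_0\le N\le\alpha_0m^2$,
$$\mathbb P\Big(\|\hat\gamma\|\le(1+\varepsilon)\frac\tau\kappa\sqrt{N/m}\Big)\ge0.9.\tag{10}$$
Otherwise, letting $\alpha_0\to0$ would produce a sequence contradicting Theorem 3.3.

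Let $(e_j)$ be an orthonormal basis of the polynomials of degree at most two in $L^2(P)$. Put $Q=\sum_{i,j}\xi_ie_j(x_i)\,e_j$. Since $\hat g(X)=\xi$,
$$|\xi|^2=\int\sum_i\xi_i\sigma_z^2(x_i)\,d\hat\gamma(z)+\int\hat g\,Q\,dP,$$
where $\sigma_z^2$ is the function $\sigma_z^D$ with $D=2$. On the event in (10), Lemma B.2 bounds the first term on the right by $\big((1+\varepsilon)\kappa_2/\kappa+o_{\mathbb P}(1)\big)N\tau^2$. Up to an event of vanishing probability, it follows that $\int\hat gQ\,dP\ge cN$.

We have $\mathbb E\|Q\|_{L^2}^2=N\tau^2\binom{m+2}2$. Gaussian hypercontractivity and Markov's inequality give
$$\|Q\|_{L^3}\le2\|Q\|_{L^2}\le Cm\sqrt N$$
with probability at least $0.9$. By Hölder's inequality, $\|\hat g\|_{L^{3/2}}\ge c\sqrt N/m$ for all minimizers, with probability at least $0.8-o(1)$. This lower bound tends to $c\sqrt\alpha$.

Lemma B.5 also gives $\|\hat g\|_{L^{7/4}}\le C$ on this event, up to vanishing probability. Interpolating the $L^{3/2}$ norm between $L^1$ and $L^{7/4}$ yields $\|\hat g\|_{L^1}\ge c_\alpha$. ∎
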